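\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\def\O{\mathrm{O}}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\CC{\mathbb C}
\def\FF{\mathbb F}
\def\0{{\mathtt 0}}
\def\1{{\mathtt 1}}
\def\qtext#1{\quad\text{#1}\quad}
\def\step#1{\medskip\noindent{\em #1}}

\title{A crystallographic restriction for the binary deletion channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a channel keeps $m$ randomly chosen digits of a binary string, in order, and two different strings of the same length give the same output distribution. How few runs can they have? We show that the least conceivable number, $m+1$ runs each, occurs exactly when $m=1,2,3$ or $5$, and that the examples come from the root systems of rank two. If runs may have real lengths, then $m+1$ occurs for every $m$, and we find all the examples. With integer lengths, one of the two strings must have $\Omega(m^{3/2}/\sqrt{\log\log m})$ runs, however long the strings are.
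\end{abstract}

\section{Introduction}
The {\em $(m,n)$-deletion channel} of Graham \cite{Graham} takes a string $\bx\in\{0,1\}^n$ and returns the subsequence in a uniformly random set of $m$ positions. Write $P(m,\bx)$ for the output distribution. Knowing it amounts to knowing the multiset of length-$m$ subsequences of $\bx$, called the {\em $m$-deck} \cite{Manvel}. The shortest strings that the channel confuses have length $\Omega(m^2)$ \cite{KR} and at most $\exp(\O(\log^2m))$ \cite{DS}.

Graham lists a shortest confusable pair for each $m\le6$, and writes the pairs in terms of their run lengths. For $m=1,\dots,6$ each string has
\[
2,\quad3,\quad4,\quad7,\quad6,\quad11
\]
runs, respectively. The count is $m+1$ when $m=1,2,3,5$, and it goes down between $m=4$ and $m=5$. What is special about these four values, and are there any more?

We will see that there are no more. If the run lengths may be real, there are confusable pairs with $m+1$ runs for every $m$, and their run lengths follow a sine wave (Theorem \ref{real}). The lengths can be integers only if a rotation of order $m+1$ preserves a planar lattice (Theorem \ref{integer}). We then show that the same arithmetic obstruction persists up to nearly $m^{3/2}$ runs (Theorem \ref{field}). So two strings with at most $k$ runs each, of any common length, can be told apart with $m=\O(k^{2/3}(\log\log k)^{1/3})$. The corresponding statement for real run lengths is false.

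The length-independent bounds in the literature are linear. Graham's lower bound argument recovers a string with $k$ ones from $P(k+1,\bx)$. Angal et al.\ \cite{Angal} reduce this to $m=k$ for $k\ge5$, and show that $m=2k$ separates strings with at most $k$ runs of ones. Lyons and Xu \cite{LX} recover an axis-parallel path with $k$ pieces from $k+1$ levels of its signature; we borrow their use of alternating words. Falbel and Koseleff \cite{FK} estimate the number of sides of closed polygons in free nilpotent groups, and the loops defined below are polygons of this kind.

\section{Collisions with $m+1$ runs}

\begin{definition}
An {\em $m$-collision} is a pair of distinct strings $\bx,\by$ of the same length with $P(m,\bx)=P(m,\by)$. Let $K_m$ be the least $k$ for which there is an $m$-collision in which both strings have at most $k$ runs.
\end{definition}

\begin{remark}
An $m$-collision is also an $(m-1)$-collision, so Theorem \ref{integer} will give
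\[
K_1=2,\quad K_2=3,\quad K_3=4,\quad K_4=6,\quad K_5=6.
\]
\end{remark}

As in \cite{Graham}, $a_\0$ and $a_\1$ stand for runs of $a$ zeros and $a$ ones. A {\em real string} is an alternating sequence of runs with positive real lengths. We work in the algebra of polynomials in non-commuting variables $e_0,e_1$, with all terms of degree greater than $m\ge1$ discarded. The {\em signature} $S_m(\bx)$ is obtained by replacing each run of $a$ copies of the digit $b$ by $\exp(ae_b)$ and multiplying in order.

For an ordinary string, the coefficients of $\prod_i(1+e_{x_i})$ count the subsequences of length at most $m$. Knowing them is equivalent to knowing $n$ and $P(m,\bx)$. The substitution $e_b\mapsto\exp(e_b)-1$ is an automorphism taking this product to $S_m(\bx)$. So the $m$-collisions are the pairs $\bx\ne\by$ with $S_m(\bx)=S_m(\by)$. For real strings we take this as the definition.

Given an $m$-collision, cancel the longest common initial and final parts of the two strings. What remains is an $m$-collision with no more runs, in which the first digits differ and the last digits differ. Say $\bx$ starts with $0$. Draw zeros as steps to the right and ones as steps up. Following $\bx$ forwards and then $\by$ backwards gives a closed polygon, which we call a {\em loop of depth $m$}.

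The sides of a loop alternate in direction, so there is an even number $2k$ of them. Let side $j$ have digit $b_j$ and signed length $\ell_j$, positive on $\bx$ and negative on $\by$. It joins corner $j-1$ to corner $j$. The products
\[
g_c=\exp(\ell_1e_{b_1})\cdots\exp(\ell_ce_{b_c})
\]
satisfy $g_{2k}=g_0=1$, so all indices can be read modulo $2k$.

For $0\le r\le m$, let $V_r$ be the complex span of the functions
\[
c\mapsto\text{the coefficient of the word $v$ in $g_c$},\qquad |v|\le r,
\]
and let $H(r)=\dim V_r$. The coordinates $X,Y$ of the corners lie in $V_1$. Let $\iota_b$ be the involution of the corners that swaps the two ends of each side with digit $b$. Thus $Y\circ\iota_0=Y$ and $X\circ\iota_1=X$. Put $U^b_r=\{f\in V_r:f\circ\iota_b=f\}$.

\begin{lemma}\label{basic}
For a loop of depth $m$ with $2k$ sides:
\begin{itemize}
\item[(a)] $V_rV_{r'}\subseteq V_{r+r'}$ when $r+r'\le m$;
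\item[(b)] $V_r=U_r^0+U_r^1$, and $\sum_c(-1)^cf(c)=0$ for all $f\in V_m$;
\item[(c)] $2r+1\le H(r)\le2k-H(m-r)$. In particular $k\ge m+1$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is the shuffle identity \cite{Ree}: in $g_c$, the product of the coefficients of two words is the sum of the coefficients of their shuffles.

The coefficient of a word that does not end in $e_b$ is unchanged along a side with digit $b$. Also, $\iota_b$ pairs odd corners with even ones. This gives (b).

For $|c|\le r$, the element $g_c$ is a product of $|c|$ exponentials of alternating letters, starting with $e_0$ if $c>0$ and with $e_1$ if $c<0$. The corresponding alternating word appears in $g_c$, but in no other $g_{c'}$ with $|c'|\le|c|$. Hence $H(r)\ge2r+1$. By (a) and (b), $V_r$ and $V_{m-r}$ are orthogonal for the non-degenerate form $\sum_c(-1)^cf(c)f'(c)$. This gives the upper bound.
\end{proof}

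\begin{theorem}\label{real}
Let $k=m+1$. The $m$-collisions between real strings with at most $k$ runs each are exactly the pairs read off from the loops
\begin{equation}\label{sine}
\ell_j=\rho_{b_j}\sin(j\pi/k-\phi),\qquad 1\le j\le2k,
\end{equation}
where $\rho_0,\rho_1>0$ and $0<\phi<\pi/k$. That is, $\bx$ starts with $0$ and has run lengths $\ell_1,\dots,\ell_k$, while $\by$ starts with $1$ and has run lengths $-\ell_{2k},\dots,-\ell_{k+1}$.
\end{theorem}
\begin{proof}
We first check that \eqref{sine} gives a collision. Regard $G(\phi)=\prod_{j=1}^{2k}\exp(\ell_je_{b_j})$ as a function of $\phi\in\mathbb R$. Suppose it is not identically $1$. Let $G_r$ be the lowest homogeneous part of $G-1$ that is not identically zero. It is a trigonometric polynomial of degree at most $r<k$.

Shifting $\phi$ by $2\pi/k$ permutes the factors cyclically. This conjugates $G$, so it leaves $G_r$ unchanged. A trigonometric polynomial of degree less than $k$ with period $2\pi/k$ is constant. But at $\phi=0$ we have $\ell_k=\ell_{2k}=0$ and $\ell_{2k-j}=-\ell_j$, so $G(0)=1$. Thus $G_r=0$, a contradiction.

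Conversely, take an $m$-collision with at most $k$ runs in each string. By Lemma \ref{basic}(c), its loop has $2k$ sides. Cancelling a non-empty common part would have removed a run, so nothing was cancelled. If $k=2$ the loop is a rectangle, which has the form \eqref{sine}. Assume $k\ge3$.

Lemma \ref{basic}(c) gives $H(1)=3$ and $H(2)\le2k-(2m-3)=5$. So the corners lie on a real conic
\[
\alpha X^2+\beta XY+\gamma Y^2+\text{(lower terms)}=0,\qquad(\alpha,\beta,\gamma)\ne0.
\]
Subtracting the equations at the ends $(X,Y)$ and $(X',Y)$ of a horizontal side shows that $\alpha(X+X')+\beta Y$ is the same for all such sides. Comparing consecutive horizontal sides, and then arguing likewise for vertical sides, we get
\begin{align*}
\alpha(\ell_{j-1}+\ell_{j+1})+\beta\ell_j&=0\qquad(j\text{ even}),\\
\gamma(\ell_{j-1}+\ell_{j+1})+\beta\ell_j&=0\qquad(j\text{ odd}).
\end{align*}
In each direction the $k\ge3$ signed lengths change sign exactly twice round the loop, so some $\ell_{j-1}+\ell_{j+1}$ is non-zero. Hence $\beta=0$ would force $\alpha=\gamma=0$. So $\beta\ne0$, and then $\alpha,\gamma\ne0$. We obtain constants $\kappa_0,\kappa_1$ with
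\begin{equation}\label{rec}
\ell_{j-1}+\ell_{j+1}=\kappa_{b_j}\ell_j,\qtext{and so}\ell_{j-2}+\ell_{j+2}=(\kappa_0\kappa_1-2)\ell_j.
\end{equation}

The horizontal lengths therefore form an eigenvector of the $k$-cycle. For odd $j$ we have $\ell_j=\rho_0\sin(\nu j\pi/k-\phi)$, with $\rho_0>0$ and an integer $0\le\nu\le k/2$. There are exactly two changes of sign, so $\nu\ne0$, and the signs agree with those of some sequence $\cos(j\pi/k-\psi)-t$. If $\nu\ge2$ the two sequences would be orthogonal. Hence $\nu=1$, and
\begin{equation}\label{cos}
\kappa_0\kappa_1=2+2\cos(2\pi/k)>0.
\end{equation}
Some three consecutive sides have the same sign, so one of $\kappa_0,\kappa_1$ is positive, and hence both are. Now \eqref{rec} gives \eqref{sine} for even $j$, with $\rho_1=2\rho_0\cos(\pi/k)/\kappa_1>0$. Finally, $\ell_0<0<\ell_1$ lets us take $0<\phi<\pi/k$.
\end{proof}

For $k\ge3$ we have $\kappa_0=2\cos(\pi/k)\rho_1/\rho_0$. By choosing $\rho_1/\rho_0$, then $\phi$, then the overall scale, we can give $\kappa_0$, $\ell_1$ and $-\ell_0$ any positive values. The other lengths follow from \eqref{rec} and \eqref{cos}.

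\begin{theorem}\label{integer}
$K_m\ge m+1$, with equality if and only if $m\in\{1,2,3,5\}$. Up to rescaling all the runs of ones by a common positive rational factor, the $m$-collisions with rational run lengths and at most $m+1$ runs in each string are
\begin{align*}
m=1:&\quad a_\0\,b_\1\qtext{and its reversal,}\\
m=2:&\quad a_\0\,(a+b)_\1\,b_\0\qtext{and}b_\1\,(a+b)_\0\,a_\1,\\
m=3:&\quad a_\0\,(a+b)_\1\,(a+2b)_\0\,b_\1\qtext{and its reversal,}\\
m=5:&\quad a_\0\,(a+b)_\1\,(2a+3b)_\0\,(a+2b)_\1\,(a+3b)_\0\,b_\1\qtext{and its reversal,}
\end{align*}
where $a,b$ are positive rationals.
\end{theorem}
\begin{proof}
The inequality follows from Lemma \ref{basic}(c), and $m=1$ is the rectangle. Let $k=m+1\ge3$. If the lengths are rational then so are $\kappa_0$ and $\kappa_1$. By \eqref{cos}, $\kappa_0\kappa_1$ is an algebraic integer strictly between $0$ and $4$. So it is $1$, $2$ or $3$, and $k$ is $3$, $4$ or $6$. Rescale so that $\kappa_0=1$, and apply \eqref{rec} with $\ell_0=-b$ and $\ell_1=a$.
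\end{proof}

The four rows list the positive roots of $A_1\times A_1$, $A_2$, $B_2$ and $G_2$ in terms of simple roots $a,b$. The same patterns occur as exponents in Verma's identities \cite{Verma}. Setting $a=b=1$ gives exactly the pairs in \cite{Graham}.

\section{Collisions with more runs}

Extra runs allow simpler run lengths, but only at a limited rate.

\begin{theorem}\label{field}
There is an absolute constant $\varepsilon>0$ with the following property. Let $m\ge3$, and take an $m$-collision between real strings with at most $k$ runs each. If the run lengths lie in a number field $\FF$ of degree $d$, then
\[
d\,k^2\log\log m\ \ge\ \varepsilon\,m^3.
\]
In particular $K_m=\Omega(m^{3/2}/\sqrt{\log\log m})$.
\end{theorem}

The plan is to find a longer version of the recurrence \eqref{rec}, valid at most corners, and then to show that it has a periodic solution that is monotone for a long time. We need three tools. The first says that reflection nearly preserves the spaces $V_r$ wherever their dimension grows slowly.

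\begin{lemma}\label{reflect}
Let $L$ be a positive integer. Suppose $L<r<m-L$ and $H(r+1)-H(r)\le L/2$. Then there is a non-zero polynomial $q$ of degree at most $L$ with
\[
q(Y)\,(f\circ\iota_0)\in V_{r+L+1}\qquad\text{for all }f\in V_{r-L-1}.
\]
The same holds with $X,\iota_1$ in place of $Y,\iota_0$.
\end{lemma}
\begin{proof}
The function $Y$ differs at the two ends of each vertical side, so $(f,f')\mapsto f+Yf'$ embeds $U^1_r\times U^1_r$ in $V_{r+1}$. By Lemma \ref{basic}(b), $\dim U_r^0\ge H(r)-H(r+1)/2$. Define
\[
\partial f=\frac{f-f\circ\iota_0}{X-X\circ\iota_0}.
\]
For $f\in U_r^0$ we have $\partial f=0$ and $\partial(Xf)=f$. So $U^0_r\subseteq\partial V_{r+1}$, with codimension at most $H(r+1)-2\dim U_r^0\le L$.

Among the $L+2$ nested spaces $U^0_r+\partial V_i$, $r-L\le i\le r+1$, two consecutive ones must therefore agree. Say
\[
U_r^0+\partial V_{i+1}=U_r^0+\partial V_i=U_r^0\oplus E,\qquad E\subseteq\partial V_i,\quad\dim E\le L.
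\]
Since $Y\partial f=\partial(Yf)$, we have $YE\subseteq U_r^0\oplus E$. Let $T:E\to E$ be multiplication by $Y$ followed by projection, and let $q$ be its characteristic polynomial.

By induction, $Y^jf-T^jf\in V_{r+j}$ for $f\in E$ and $j\le L$. As $q(T)=0$, this gives $q(Y)E\subseteq V_{r+L}$. Also $q(Y)U_r^0\subseteq V_{r+L}$, so $q(Y)\,\partial V_{r-L}\subseteq V_{r+L}$. Now use $f\circ\iota_0=\partial(Xf)-X\partial f$.
\end{proof}

The second tool is an elementary statement of Cayley--Bacharach type.

\begin{lemma}\label{isolate}
Let $Z\subset\CC^N$ be a finite set whose affine span has dimension $p-1$. If $t$ is a positive integer with $pt>|Z|$, then some polynomial of degree less than $2t$ is non-zero at exactly one point of $Z$.
\end{lemma}
\begin{proof}
Remove maximal affinely independent subsets $B_1,\dots,B_t$ from $Z$, one after another. Their sizes do not increase, so $|B_t|<p$. Choose $z\in Z$ outside the affine span of $B_t$. This span contains $Z\setminus(B_1\cup\dots\cup B_{t-1})$.

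Each $B_i\setminus\{z\}$ is covered by two affine subspaces avoiding $z$. Indeed, if $z$ is an affine combination of its points, split off one point that has a non-zero coefficient. So $Z\setminus\{z\}$ is covered by at most $2t-1$ hyperplanes avoiding $z$. Multiply their equations.
\end{proof}

The third tool is Lazard's regularity bound \cite{Lazard}; see \cite{Chardin} for the cohomological form.

\begin{lemma}[Lazard]\label{lazard}
Let $J\subseteq\CC[t_0,\dots,t_N]$ be generated by forms and define a finite subscheme $\Sigma$ of $\mathbb P^N$. If $r$ is at least the sum of the $N+1$ largest degrees of the generators (or of all of them, if there are fewer), then restriction
\[
(\CC[t_0,\dots,t_N]/J)_r\to H^0(\Sigma,\mathcal O(r))
\]
is an isomorphism.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{field}]
It is enough to treat loops of depth $m$ with $2k$ sides and lengths in $\FF$. Take a counterexample with $k$ minimal, and put
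\[
L=400\lceil k/m\rceil,\qquad M=\lfloor m/20\rfloor.
\]
Since $k>m$, we have $L\le800k/m$. By choosing $\varepsilon$ small we can therefore assume that
\begin{equation}\label{large}
m\ge C\,dL^2\log\log m,
\end{equation}
with $C$ as large as we like. All implied constants below are absolute.

Each of $X,Y$ takes any given value at no more than four corners. The function $s=X+Y$ increases strictly along both strings, so it takes any given value at most twice.

\step{Step 1: a non-zero element of $V_{m/4}$ is non-zero at more than $m/20$ corners.}

Let $m'=\lceil2m/3\rceil$. Suppose $V_{m'}$ fails to separate two corners. They have the same value of $s$, so one lies inside $\bx$ and the other inside $\by$. Cutting the strings there gives two $m'$-collisions, one of which yields a loop with $2k'\le k$ sides. By minimality,
\[
dk^2\log\log m\ge4dk'^2\log\log m'\ge4\varepsilon(2m/3)^3>\varepsilon m^3,
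\]
a contradiction. So $V_{m'}$ separates the corners.

Now suppose $f\in V_{m/4}$ is non-zero at $c$, and at no more than $m/20$ corners in all. Multiply $f$ by linear functions of $s$, and by at most one element of $V_{m'}$, to make it vanish everywhere except at $c$. The product lies in $V_m$, contradicting Lemma \ref{basic}(b).

\step{Step 2: windows.}

The map $\sigma=\iota_1\circ\iota_0$ sends $c$ to $c+2$ if $c$ is even, and to $c-2$ if $c$ is odd. Put $u_0=X$, $u_1=Y$ and $u_{i+2}=u_i\circ\sigma$. The {\em window} at $c$ is
\[
z(c)=(u_0(c),\dots,u_{2L+1}(c))\in\FF^{2L+2}.
\]
We also write $z=(u_0,\dots,u_{2L+1})$ for the coordinates on $\CC^{2L+2}$. Call a monomial in them {\em tame} if it has degree at most $M$ and at most two of its exponents exceed $L$. We will find a non-zero polynomial $w$ of degree $\O(L^2)$, which is a product of polynomials in single coordinates, such that
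\begin{equation}\label{weight}
w(z)F(z)\in V_{m/4}
\end{equation}
for every tame monomial $F$.

Call $r$ {\em slow} if $H(r+1)-H(r)\le L/2$. At most $4k/L\le m/100$ values of $r$ are not slow. Consider the three bands $[tm/10,\,tm/10+m/40]$, $t=0,1,2$. By \eqref{large}, band $t$ contains slow values $r_{t,1}<\dots<r_{t,2L}$ at distance at least $6L+2$ from each other and from its ends. Apply Lemma \ref{reflect} at $r_{t,i}$, with $\iota_1$ for odd $i$ and $\iota_0$ for even $i$. Let $q_i$ be the product over $t$ of the three resulting polynomials, and set
\[
w=\prod_{i=1}^{2L}q_{2L+1-i}(u_i).
\]

Write a tame monomial as $F(z)=\prod_{j=0}^LF_j\circ\sigma^j$, where the $F_j$ are monomials in $X,Y$. At most two of the $F_j$ have degree greater than $2L$; call those large. Starting from $F_L$, apply in turn for $i=1,\dots,2L$ the operations
\[
f\mapsto q_i(X)(f\circ\iota_1)\quad(i\text{ odd}),\qquad f\mapsto F_{L-i/2}\,q_i(Y)(f\circ\iota_0)\quad(i\text{ even}).
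\]
The result is $w(z)F(z)$.

Just before operation $i$, the function lies in $V_{r_{t,i}-L-1}$, where $t$ is the number of large factors used so far. This holds at the start. Reflecting and multiplying by $q_i$ takes the function into $V_{r_{t,i}+3L+1}$. A factor that is not large then adds at most $2L$, which the spacing allows. A large factor adds at most $M$, which is less than the gap between bands. We finish below the top of the last band, and this proves \eqref{weight}.

Call a corner and its window {\em good} if $w(z(c))\ne0$. Each $u_i$ takes any value at most four times, so all but $\O(L^2)$ corners are good.

\step{Step 3: a linear recurrence.}

For each $i\ne j$, some non-zero polynomial $R_{ij}(u_i,u_j)$ of degree at most $L$ vanishes on the good windows. To see this, suppose not, and map each good corner to the list of values of the non-constant monomials of degree at most $L$ in $u_i,u_j$. Apply Lemma \ref{isolate} to the image, with
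\[
p=\binom{L+2}2,\qquad t=\lfloor M/(2L)\rfloor\ge\frac m{50L},\qquad pt>\frac{Lm}{100}>2k.
\]
We get a polynomial in $u_i,u_j$ of degree at most $M$ that is non-zero at between one and four good corners. Its monomials are tame, so \eqref{weight} contradicts Step 1.

Choose $R_{ij}$ of least degree. It has no factor $u_i-\beta$ with $\beta\in\CC$, since the cofactor would give the same contradiction.

In a degree-lexicographic order, the leading monomial of $R_{ij}$ divides $u_i^Lu_j^L$. After division by the $R_{ij}$, any polynomial of degree at most $M$ therefore agrees on the good windows with a combination of tame monomials. As $w$ vanishes at the other windows, {\em \eqref{weight} holds for every polynomial $F$ of degree at most $M$.}

Now apply Lemma \ref{isolate} to the good windows themselves, with $t=\lfloor M/2\rfloor\ge m/50$. By Step 1, their linear span has dimension at most $2k/t\le L$. So $u_0,u_2,\dots,u_{2L}$ are linearly dependent over $\FF$ on the good corners.

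Write $\tau f=f\circ\sigma$. We have found a non-zero $\chi\in\FF[T]$ of degree at most $L$ such that $\chi(\tau)X$ vanishes at all but $\O(L^2)$ corners. This vanishing property survives if we divide $\chi$ by a power of $T$ and then multiply it by $1+T^j$. So we can arrange that $\chi(0)\ne0$ and $\deg\chi=L+1$. Do the same for $Y$. The two companion matrices combine into an invertible matrix $A$ over $\FF$ with
\begin{equation}\label{linear}
z(\sigma c)=Az(c)\qquad\text{for all but $\O(L^2)$ corners $c$}.
\end{equation}

\step{Step 4: periodic points.}

For a linear functional $\theta$ on $\CC[z]$, write $(A\theta)(F)=\theta(F\circ A)$. Consider the signed measure
\[
\lambda(F)=\sum_{c\text{ good}}(-1)^cF(z(c)).
\]
By \eqref{weight} and Lemma \ref{basic}(b),
\begin{equation}\label{kill}
\lambda(wF)=0\qquad\text{whenever }\deg F\le M.
\end{equation}
Since $\sigma$ is a bijection preserving parity, \eqref{linear} shows that $A\lambda-\lambda$ has $\O(L^2)$ atoms. Let $w'$ be a non-zero polynomial in $u_0$ of degree $\O(L^2)$ that vanishes on them. We claim that every atom of $\lambda$ is a periodic point of $A$.

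Embed $\CC^{2L+2}$ in projective space. Let $I$ be the ideal generated by the forms of degree at most $L$ that vanish on the good windows, and let $\Gamma$ be its zero set. If a polynomial $R$ of degree at most $L$ vanishes on the good windows, then $w(z)R(Az)$ is non-zero at only $\O(L^2)$ corners. By \eqref{weight} and Step 1 it is zero. Thus $I$ and $\Gamma$ are invariant under $A$.

The top-degree parts of the $R_{ij}$ show that $\Gamma$ has finitely many points at infinity. It also has finitely many points on each hyperplane $u_i=\beta$, because $R_{ij}(\beta,u_j)$ is a non-zero polynomial for each $j\ne i$. So, after homogenizing the extra generators, the ideals
\[
J=I+(w)\qtext{and}J'=I+\bigl(w\cdot(w\circ A^{-1})\cdot w'\bigr)
\]
define finite schemes $\Sigma$ and $\Sigma'$. The scheme $\Sigma'$ contains $\Sigma$, $A\Sigma$ and the atoms of $A\lambda-\lambda$. Let $\mathfrak j,\mathfrak j'\subseteq\CC[z]$ be the ideals of the affine parts of $\Sigma,\Sigma'$, and let $\Sigma_\infty,\Sigma'_\infty$ be the parts supported at infinity.

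There are $\O(L)$ variables. Each of $J,J'$ has one generator of degree $\O(L^2)$, and the other generators have degree at most $L$. By \eqref{large}, Lemma \ref{lazard} applies in degree $M$. Identify the forms of degree $M$ with the space $\mathcal P$ of polynomials of degree at most $M$. Then
\begin{equation}\label{split}
\mathcal P/J_M\cong\CC[z]/\mathfrak j\ \oplus\ H^0(\Sigma_\infty,\mathcal O(M)),
\end{equation}
and likewise for $J'$.

By \eqref{kill}, $\lambda$ vanishes on $J_M$. So on $\mathcal P$ we can write $\lambda=\eta+\eta_\infty$, where $\eta$ and $\eta_\infty$ are functionals on the two summands of \eqref{split}. Put $\theta=\lambda-\eta$, a functional on the whole of $\CC[z]$. Then
\[
A\theta-\theta=(A\lambda-\lambda)-A\eta+\eta
\]
vanishes on $\mathfrak j'$. On $\mathcal P$ it equals $A\eta_\infty-\eta_\infty$, so it also kills every element of $\mathcal P$ that vanishes on $\Sigma'_\infty$. By \eqref{split} for $J'$, such elements represent every class modulo $\mathfrak j'$. Hence $A\theta=\theta$.

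The ideal $\{F:\theta(FG)=0\text{ for all }G\}$ is therefore $A$-invariant. It has finite codimension, since $\lambda$ has finitely many atoms and $\mathfrak j$ has finite codimension. So $A$ permutes its finitely many zeros. Each atom of $\lambda$ is one of these zeros: take $G$ to be a multiple of $w$ that is non-zero at that atom and zero at the others. The claim follows.

\step{Step 5: the crystallographic restriction.}

The measure $\lambda$ is not zero. Otherwise $\sum_c(-1)^c\delta_{s(c)}$ would have only $\O(L^2)$ atoms. One of them is at $0$, because only corner $0$ has $s=0$, and a polynomial in $s$ isolating that atom would contradict Lemma \ref{basic}(b).

Let the affine span of the atoms of $\lambda$ have dimension $p-1$. By \eqref{kill} and Lemma \ref{isolate}, there are at least $p\lfloor M/2\rfloor$ atoms. Consider the corners whose windows are atoms. Call such a corner $c$ a {\em break} if $z(\sigma c)\ne Az(c)$, or $Az(c)$ is not an atom of $\lambda$, or $c$ is equal or adjacent to one of the two endpoints of $\bx$. In the second case $Az(c)$ is an atom of $A\lambda-\lambda$. So there are $\O(L^2)$ breaks.

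The corners under consideration fall into chains $c,\sigma c,\dots,\sigma^hc$, each ending at its only break. The longest chain has
\[
h=\Omega(pm/L^2),
\]
and in particular $h\ge p$. Let $s_i$ be the value of $u_0+u_1$ at $A^iz(c)$. For $0\le i\le h$ we have $s_i=s(\sigma^ic)$, so $s_0,\dots,s_h$ is strictly monotone.

The $p+1$ atoms $z(c),\dots,A^pz(c)$ are linearly dependent over $\FF$. So the whole sequence $(s_i)$ is annihilated by a non-zero polynomial over $\FF$, of degree at most $p$, in the shift operator $T$. Taking the norm gives a rational annihilator of degree at most $dp$. By Step 4 the sequence is periodic. Its minimal rational annihilator is therefore a product of distinct cyclotomic polynomials $\Phi_j$, $j\in\mathcal J$, with $\sum_{j\in\mathcal J}\varphi(j)\le dp$. This product divides
\[
(T-1)\prod_{j\in\mathcal J}(1+T+\dots+T^{j-1}).
\]
Hence a non-trivial combination of the differences $s_{i+1}-s_i$, $0\le i\le\sum_{\mathcal J}(j-1)$, with non-negative coefficients, is zero. Monotonicity forces $h\le\sum_{\mathcal J}(j-1)$.

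We have $\varphi(j)\le dp\le m^2$, so the standard lower bound for Euler's function gives $j=\O(\varphi(j)\log\log m)$. Thus $h=\O(dp\log\log m)$. Comparing the two bounds on $h$ gives $m=\O(dL^2\log\log m)$. This contradicts \eqref{large} when $C$ is large.
\end{proof}

\begin{remark}
As an inequality for all number fields, Theorem \ref{field} is sharp up to the constant, including the factor $\log\log m$. Choose $k\in(m,2m]$ divisible by the largest primorial not exceeding $m$. Theorem \ref{real}, with $\kappa_0=\ell_1=-\ell_0=1$, gives an $m$-collision with $k$ runs in each string and lengths in $\mathbb Q(\cos(2\pi/k))$. By Mertens' theorem, this field has degree $\varphi(k)/2=\O(m/\log\log m)$.
\end{remark}

\begin{corollary}
For some constant $C$, the following holds whenever $k\ge3$ and $Ck^{2/3}(\log\log k)^{1/3}\le m\le n$. The map $\bx\mapsto P(m,\bx)$ is one-to-one on the strings in $\{0,1\}^n$ with at most $k$ runs. A string with at most $k$ ones is determined by $P(m,\bx)$ among all the strings in $\{0,1\}^n$.
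\end{corollary}
\begin{proof}
An $m$-collision with at most $k$ runs in each string has $m<k$, so Theorem \ref{field} gives $\varepsilon m^3\le k^2\log\log k$. For the second statement, colliding strings have the same number of ones, so both would have at most $2k+1$ runs.
\end{proof}

\section{Conclusions}
Four of the collisions listed in \cite{Graham} are the root systems of rank two. They belong to a family of real collisions with $m+1$ runs that exists for every $m$, and that has integer members only for those four values. Beyond that family, we have shown that the number of runs in an integer collision grows at least like $m^{3/2}/\sqrt{\log\log m}$.

We do not know the true growth of $(K_m)$. The first undetermined term satisfies $8\le K_6\le11$, and \cite{DS} gives $K_m\le\exp(\O(\log^2m))$. We conjecture that $K_m$ grows faster than any power of $m$.

\end{document}
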